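# When Online Learning-to-Defer Pays for the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online Learning-to-Defer (L2D), a learner predicts one of $n$ classes or defers to one of fewer than $m$ available experts, and is told whether its choice was right. The regret bounds of Dang et al. (2026) grow polynomially with the total number of actions. We determine when the classes have to be paid for. The *deficit* of an action is its expected loss minus the probability that playing it discloses the label. Let $\Lambda$ be the total positive deficit of the best policy in a reference class that proposes at most $\kappa$ actions per input. For policy classes of log-cardinality $L$, the minimax regret is
$$\sqrt{mLT}+\kappa L+\min\{\Lambda,\sqrt{nL\Lambda}\},$$
capped at $T$, up to a logarithmic factor. The learner need not know $\Lambda$. Sharp thresholds follow. With correctness feedback, even a perfect expert with a positive fee leaves regret of order $\sqrt{nT}$. If the learner also sees the answer it paid for, $n$ disappears exactly when the expert's accuracy reaches $(1+\beta)/(2+\beta)$, where $\beta$ is the fee. Without experts, the threshold is accuracy $1/2$. For the linear class of Dang et al., under their zero-gap assumption and a regularity condition, the upper bound is attained in polynomial time.

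## 1 INTRODUCTION

Learning-to-Defer lets a predictor hand a query to an expert in exchange for a fee (Madras et al., 2018; Mozannar and Sontag, 2020). Dang et al. (2026) study an online version in which the availability and reliability of the experts change, and the learner observes only whether the chosen action was correct. With $n$ classes, $n_e$ experts and $N=n+n_e$, they prove regret $O((BN^{3/2}\rho+1)T^{2/3})$ for linear scores of norm $B$ on inputs of norm $\rho$. They obtain $O(BN^{3/2}\rho\sqrt T+B^2N^3\rho^2)$ when one action carries a fraction $1-T^{-1/2}$ of the score mass.

These bounds count a class and an expert alike, yet the two differ. Many experts can be right on a round, but only one class can. A system may also have a handful of experts and thousands of classes. Bandit classification has worst-case regret of order $\sqrt{nT}$ (Erez et al., 2024), so the dependence on $n$ cannot always be removed. We ask how reliable an expert or a classifier must be, and on how many rounds, for it to go away.

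One quantity decides. Suppose that playing an action discloses the label with probability $\omega$. A class that this action never discloses has probability at most $1-\omega$. The deficit is the amount by which such a class could beat the action. When the deficit is not positive, searching the classes is unnecessary. When it is positive, a search can be forced.

We make four contributions. **(i)** We give an algorithm whose regret depends on $n$ only through the total deficit and the number of actions proposed by the reference class. It adapts to unknown, drifting reliability and to arbitrary availability. **(ii)** We prove matching lower bounds, which locate the accuracy thresholds exactly. The hard instances satisfy the zero-gap assumption of Dang et al. **(iii)** On regular instances of their linear model, we obtain regret $\widetilde O(B\rho\sqrt{mT}/n+B^2\rho^2/n)$ in polynomial time, and require concentration only above $1/2$. **(iv)** We separate random from scheduled absences. A perfect expert with visible answers who appears with probability $\sqrt{L/T}$ removes the dependence on $n$. One who works a fixed half of the rounds does not.

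## 2 RELATED WORK

**Learning-to-Defer.** We use the protocol, the normalized costs and the linear class of Dang et al. (2026). Montreuil et al. (2026) let an online learner see and correct the answer it purchases. Their setting is regression with the outcome revealed on every round, so no search over classes arises. Saketos et al. (2026) study online deferral to congested experts. Neu and Zhivotovskiy (2020) find a threshold at abstention cost $1/2$ for fast rates in binary prediction with full information.

**Online Learning.** Exp4 (Auer et al., 2002) has regret $O(\sqrt{(n+m)LT})$. Allen-Zhu et al. (2018) replace $T$ by the loss $C^*$ of the best policy, up to logarithms and an additive $(n+m)L$. For classification with a finite class $\mathcal H$, Erez et al. (2024) prove the rate $\widetilde\Theta(\min\{|\mathcal H|+\sqrt T,\sqrt{nLT}\})$. For large classes and a constant noise level, all these bounds have order $\sqrt{nT}$. In the PAC setting, where exploration is free, $n$ can be moved to a lower-order term (Erez et al., 2026).

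With $\mathcal H$ as the reference class, our parameter satisfies $\Lambda\le C^*$, and it can vanish while $C^*=T/2$. The resulting bound $O(\sqrt{LT}+nL)$ is, to our knowledge, new even without experts.

Paid label queries alone give regret $T^{2/3}$ (Cesa-Bianchi et al., 2005). Van der Hoeven et al. (2021) treat revealing actions through feedback graphs and surrogate regret. Foster and Krishnamurthy (2018) analyze the constrained hinge loss in contextual bandits, with efficient $\sqrt{dT}$ and dimension-free $T^{2/3}$ rates.

We borrow several ideas. Hiding one good label at one of many inputs is due to Erez et al. (2024). They also exploit the small variance of sparse rewards, following Kwon and Perchet (2016) and Bubeck et al. (2018). Separate treatment of low-probability actions appears in Allenberg et al. (2006) and Allen-Zhu et al. (2018). Matrix exponential weights are due to Tsuda et al. (2005), and Hazan et al. (2012) apply them to positive semidefinite liftings of comparator classes.

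## 3 PRELIMINARIES

**Online Learning-to-Defer.** On round $t\le T$, the learner sees $\overline x_t=(x_t,A_t)$, where $A_t$ is the set of available experts and $|A_t|\le m-1$. It plays an action $a_t$ in $\overline{\mathcal Y}_t=[n]\cup\{n+j:j\in A_t\}$. Write $K_t=|\overline{\mathcal Y}_t|$.

The label $y_t$ and the experts' answers $z_{t,j}$ are drawn from an unknown joint law $P_t$, independently across rounds. The sequence $(\overline x_t,P_t)$ is arbitrary but fixed in advance. Answers may be random, as in the experiments of Dang et al.

A wrong class costs $1$. Deferring to expert $j$ costs $(\mathbf 1\{z_{t,j}\ne y_t\}+\beta)/(1+\beta)$, with $\beta\ge0$. We work with rewards, defined as one minus costs:
$$r_t(a)=\mathbf 1\{y_t=a\}\quad(a\in[n]),\qquad r_t(n+j)=\frac{\mathbf 1\{z_{t,j}=y_t\}}{1+\beta}.$$
Let $s_t(a)=\mathbb E\,r_t(a)$. The expected true deferral regret against a policy class $\mathcal H$ is
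$$R(T)=\max_{h\in\mathcal H}\sum_t s_t(h(\overline x_t))-\mathbb E\sum_t r_t(a_t).$$

**Forecasters.** Our algorithm accesses a policy class through the following interface.

**Definition 3.1 (Forecaster).** A forecaster receives $\overline x_t$, outputs a distribution $w_t$ on $\overline{\mathcal Y}_t$, and then receives a gain vector $G_t\in\mathbb R^{\overline{\mathcal Y}_t}$. It *tracks* an action sequence $(a_t^*)$ *at cost* $L$ if, when run from a fresh start on any set $I$ of rounds and with any gains,
$$\sum_{t\in I}G_t(a_t^*)\le L+\sum_{t\in I}\log\langle w_t,e^{G_t}\rangle.\tag{1}$$

For a finite class $\mathcal H$, give $h$ the weight $\exp\big(\sum_{t'<t}G_{t'}(h(\overline x_{t'}))\big)$, and let $w_t(a)$ be the fraction of weight on policies that choose $a$. The sum of logarithms in (1) telescopes to the logarithm of the average final weight. Hence this forecaster tracks every $h\in\mathcal H$ at cost $\log|\mathcal H|$.

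## 4 THE DEFICIT OF A DEFERRAL PROBLEM

### 4.1 Feedback Formulation

Under **correctness feedback**, the model of Dang et al., the learner observes $r_t(a_t)$. Under **answer feedback**, a learner who defers also observes the expert's answer. This requires no further consultation, since that answer is the system's output.

The bit $o_t(a)$ records whether action $a$ discloses the label.

- For a class, $o_t(a)=\mathbf 1\{y_t=a\}$.
- For an expert under correctness feedback, $o_t(n+j)=0$.
- For an expert under answer feedback, $o_t(n+j)=\mathbf 1\{z_{t,j}=y_t\}$.

In every case the learner observes $o_t(a_t)$, and knows $y_t$ when this bit equals $1$.

### 4.2 Deficit Formulation

**Definition 4.1 (Deficit).** The realized deficit of action $a$ is $\widehat\delta_t(a)=1-r_t(a)-o_t(a)$, and its deficit is $\delta_t(a)=\mathbb E\,\widehat\delta_t(a)$. The total deficit of a *reference class* $\mathcal F$ of policies is
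$$\Lambda=\min_{f\in\mathcal F}\sum_t[\delta_t(f(\overline x_t))]_+.$$
The class has *width* $\kappa$ if its members propose at most $\kappa$ distinct actions on each input. We always take $\kappa\ge m$.

One choice is $\mathcal F=\mathcal H$, of width $n+m$. Another is a class of *routers*, which defer whenever possible and otherwise predict class $1$. Routers have width $m$.

For an action that is correct with probability $\pi$, there are three cases.

| Case | Action | Reward $\sigma$ | Disclosure probability $\omega$ | $\delta=1-\sigma-\omega\le0$ iff |
|---|---|---|---|---|
| (a) | class | $\pi$ | $\pi$ | $\pi\ge\frac12$ |
| (b) | expert, correctness feedback | $\frac{\pi}{1+\beta}$ | $0$ | $\pi=1$ and $\beta=0$ |
| (c) | expert, answer feedback | $\frac{\pi}{1+\beta}$ | $\pi$ | $\pi\ge\frac{1+\beta}{2+\beta}$ |

## 5 A TRANSFER BOUND FROM DEFICIT TO REGRET

We use two forecasters, each of cost $L\ge1$. The *main* forecaster tracks a comparator sequence $(a_t^*)$. The *reference* forecaster tracks a sequence $(b_t^*)$, and each of its outputs is supported on at most $\kappa$ actions. Both sequences are fixed and unknown. Put $\Lambda=\sum_t[\delta_t(b_t^*)]_+$.

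Algorithm 1 never explores the classes uniformly. It pools the classes of small weight and spends their probability on a *probe*, which plays a reference action. Every pooled class is then credited with a success unless the probe shows that it was wrong.

> **Algorithm 1: Deferral with Probes**
>
> Set $\Theta_0=\sqrt{mLT}+\kappa L$. For epochs $i=0,1,\dots$, set $\Theta_i=2^i\Theta_0$, $\eta=L/\Theta_i$, $\varepsilon=\eta/8$ and $D=0$, and restart both forecasters. Gains not specified below are zero. On each round of the epoch:
>
> 1. Obtain $w$ from the main forecaster. Call a class $a$ *light* if $w(a)<\eta$ and *heavy* otherwise. Let $\mu$ be the total weight of the light classes.
> 2. Set $v(a)=w(a)$ for heavy classes, $v(a)=w(a)+\eta$ for available experts, and $v(\star)=\mu+\eta(m-|A_t|)$. These numbers sum to $Z=1+\eta m$. Draw an option with probabilities $v/Z$.
> 3. If the option is an action $a$, play it and set $G(a)=\eta\,r_t(a)/v(a)$.
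> 4. If the option is $\star$, probe as follows.
>    - Obtain $u$ from the reference forecaster. Play $b$ drawn from $u$ conditioned on $\mathcal W=\{b:u(b)\ge1/(2\kappa)\}$.
>    - For each light class $a$, set $G(a)=\eta\,\big(1-o_t(b)\mathbf 1\{y_t\ne a\}\big)/v(\star)$.
>    - Send the reference forecaster the gain $G'(b)=-\log\big(1+\varepsilon\widehat\delta_t(b)/(u(b)-\varepsilon)\big)$.
>    - Add $\widehat\delta_t(b)$ to $D$.
> 5. Send $G$ to the main forecaster. End the epoch if $D>100\,\Theta_i$.

In the next two statements, expectations are conditional on the history at the start of an epoch. Let $D_{\rm end}$ and $D_{\max}\ge0$ be the final and largest values of $D$ in that epoch.

**Theorem 5.1 (Deficit Transfer).** In every epoch,
$$\mathbb E\sum_{t\in\text{epoch}}\big(s_t(a_t^*)-r_t(a_t)\big)\le\frac L\eta+4\eta mT+\mathbb E D_{\rm end}.$$

**Lemma 5.2 (Deficit of the Probes).** In every epoch,
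$$\mathbb E D_{\max}\le\frac{16L}\eta+4\eta mT+3\min\{1,\eta n\}\,\Lambda.$$

Appendix A contains both proofs. A standard bandit algorithm for the probes would have a variance term proportional to $\kappa$, which can be as large as $n$. The reference update avoids this term because it only has to push the total deficit down to zero.

## 6 REGRET BOUNDS IN TERMS OF THE DEFICIT

### 6.1 Upper bound

**Theorem 6.1 (Regret Upper Bound).** Under either feedback model, Algorithm 1 satisfies
$$\sum_t s_t(a_t^*)-\mathbb E\sum_t r_t(a_t)\le636\Big(\sqrt{mLT}+\kappa L+\min\{\Lambda,\sqrt{nL\Lambda}\}\Big).$$
In particular, for finite classes this bounds $R(T)$, with $L=\max\{1,\log|\mathcal H|,\log|\mathcal F|\}$.

The proof is in Appendix B. Two cases deserve mention.

- Under answer feedback, suppose some unknown router in a class $\mathcal F$ of routers always finds an available expert of accuracy at least $(1+\beta)/(2+\beta)$. Then $R(T)=O(\sqrt{mLT})$ for every $n$.
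- Under correctness feedback, suppose some unknown classifier in $\mathcal H$ is right with probability at least $1/2$ on every round. Then $R(T)=O(\sqrt{mLT}+nL)$.

We dropped a term $mL$ because $\min\{mL,T\}\le\sqrt{mLT}$. Neither case assumes that the comparator is Bayes-optimal.

### 6.2 Lower bounds

The inputs are $0$ and the basis vectors $e_1,\dots,e_T$ of $\mathbb R^T$. For $1\le k\le T$, let $\mathcal H_k$ consist of the policies that play a default action $b_0$ everywhere except on at most $k$ basis vectors. Then $\log|\mathcal H_k|\le k\log(NT+1)$. The following bounds concern regret against $\mathcal H_k$ and hold for all randomized learners.

**Theorem 6.2 (A Positive Deficit Forces a Search).** Consider case (a) with no experts, or case (b) or (c) with one expert who is always available. Suppose $\delta>0$ and $n\sigma\ge6$. For every learner there is an instance in which the known action $b_0$ has accuracy exactly $\pi$ on every round and
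$$R(T)\ge\frac1{128}\min\big\{\delta T,\ \sqrt{\sigma\delta\,nkT}\big\}.$$

**Proposition 6.3 (Lower Bounds at Zero Deficit).** Under either feedback model:

1. If $m\ge3$ and $\beta\le1/2$, every learner has $R(T)=\Omega(\min\{T,\sqrt{mkT}\})$ on some instance where class $1$ always has deficit zero.
2. If $3\le\kappa\le n$, there is a class $\mathcal F\subseteq\mathcal H_k$ of width $\kappa$ such that every learner has $R(T)=\Omega(\min\{T,\kappa k\})$ on some instance with $\Lambda=0$.

Both are proved in Appendix C.

**Corollary 6.4 (Minimax Regret).** Let $n\ge18$, $3\le m\le\kappa\le n$, $n_e=m-1$, $\beta\le1/2$, $L\ge\log(NT+1)$ and $0\le\Lambda\le T$. Take the worst case over classes of log-cardinality at most $L$, reference width $\kappa$ and total deficit at most $\Lambda$. Up to a factor $O(\log(NT))$, the minimax regret under either feedback model is
$$\min\Big\{T,\ \sqrt{mLT}+\kappa L+\min\{\Lambda,\sqrt{nL\Lambda}\}\Big\}.$$

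*Proof.* Theorem 6.1 gives the upper bound. For the lower bound, take $k=\min\{T,\lfloor L/\log(NT+1)\rfloor\}$. Proposition 6.3 gives the first two terms. For $\Lambda>0$, case (a) of Theorem 6.2 with $\delta=\min\{\Lambda/T,1/3\}$ has $\sigma\ge1/3$ and gives the third. ∎

**Corollary 6.5 (Sharp Thresholds).** Fix one of the cases (a)–(c), $\pi>0$ and $\beta$, with at most one expert. Suppose a known action has accuracy at least $\pi$ on every round.

- If $\delta\le0$, regret $O(\sqrt{LT})$ is achievable for every $n$.
- If $\delta>0$, $n\ge6/\sigma$ and $L\ge\log(NT+1)$, the minimax regret is $\widetilde\Theta(\min\{T,\sqrt{nLT}\})$, with constants depending on $\pi$ and $\beta$.

*Proof.* Apply Theorem 6.1 with that action as the only reference policy, and Theorem 6.2 with $k$ as above. ∎

Consider the fee $\beta=0.1$ used by Dang et al., and let $n\ge T$. Correctness feedback forces linear regret even if the expert never errs. Answer feedback gives $O(\sqrt{LT})$ as soon as the expert's accuracy is $11/21$, and no smaller constant suffices.

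### 6.3 The projected linear class

Let $x_t\in\mathbb R^d$ and $\widetilde x_t=(x_t,1)$, with $\|\widetilde x_t\|\le\rho$. A hypothesis in the class $\mathfrak H_B$ of Dang et al. is a matrix $\widetilde W$ with $\|\widetilde W\|_F\le B$. Its scores $h_{t,a}$ are the active entries of $\widetilde W\widetilde x_t$ minus their mean. Its conditional hinge risk is
$$\sum_a(S_t-s_t(a))[1+h_{t,a}]_+,\qquad S_t=\sum_a s_t(a).$$

We take $B\ge N$, which they show is enough for the class to contain each round's pointwise minimizer. *Zero gap* then means that one matrix minimizes this risk over all zero-sum scores on every round. Call an instance *regular* if every round has a unique optimal action $a_t^*$ and at least two actions with positive expected reward.

**Theorem 6.6 (Polynomial-Time Bound).** On regular zero-gap instances, a polynomial-time forecaster tracks $(a_t^*)$ at cost
$$L=\frac{2B^2\rho^2}{n^2}\log\big(N(d+2)+1\big).$$
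Using it in both roles, with $\Lambda=\sum_t[\delta_t(a_t^*)]_+$, Algorithm 1 achieves
$$R(T)=\widetilde O\Big(\frac{B\rho}{n}\sqrt{mT}+\frac{B^2\rho^2}{n}+\min\Big\{\Lambda,\ B\rho\sqrt{\Lambda/n}\Big\}\Big).$$
The instances of Theorem 6.2 and Proposition 6.3 are regular and have zero gap with $B^2=3kN^2$ and $\rho^2=2$. Hence, in the parameter range of Corollary 6.4, each of the three terms (capped at $T$) is necessary up to logarithms.

The proof is in Appendix D.

**Remark 6.7.** The concentrated-score condition of Dang et al. is $s_t(a_t^*)/S_t\ge1-T^{-1/2}$. An expert's share of $S_t$ is at most $1/2$, because the classes contribute $1$. So any share above $1/2$ makes $a_t^*$ a class of probability above $1/2$, and already gives $\Lambda=0$.

### 6.4 Random availability

Suppose a perfect expert is absent on a fixed half of the rounds. Case (a) of Theorem 6.2, run on those rounds, still forces regret $\Omega(\min\{T,\sqrt{nkT}\})$. Random absences cost much less.

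**Theorem 6.8 (Random Absences).** Fix the inputs $x_t$ and the label distributions. Suppose one perfect expert is present on each round independently with known probability $\alpha\in(0,1/2]$, under answer feedback. Measure regret against a fixed policy, in expectation over availability. For a finite class with $L=\max\{1,\log|\mathcal H|\}$, regret
$$O\big(\sqrt{LT}+\min\{L/\alpha,\sqrt{nLT}\}\big)$$
is achievable. For $n\ge18$ and $k\le T$, regret $\Omega(\min\{k/\alpha,\sqrt{nkT},T\})$ is unavoidable for some class of log-cardinality at most $k\log(NT+1)$.

The proof is in Appendix E.

## 7 CONCLUSION

The total deficit determines how much an online deferral system pays for its classes. Under correctness feedback, a classifier of accuracy $1/2$ removes $n$ from the leading term, while a perfect expert with a positive fee does not. Showing the learner the purchased answer makes accuracy $(1+\beta)/(2+\beta)$ the exact threshold.

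Our upper and lower bounds differ by a logarithm, and by a factor $\sqrt\sigma$ when the reference action has small reward. Algorithm 1 is improper. Its linear version assumes regularity and computes a matrix exponential on each round, whereas the algorithm of Dang et al. takes $O(Nd)$ time. We do not know whether the same rates are possible at that cost.

## A Proof of the transfer bound

Sums run over the rounds of one epoch, and $\mathbb E_t$ conditions on the history before round $t$. That history determines whether $t$ belongs to the epoch, so conditional bounds can be summed. Let $I_t$ indicate a probe. Given the history, the learner's choices on round $t$ are independent of that round's label and answers.

### A.1 Proof of Theorem 5.1

Every option has $v\ge\eta$, so all main gains lie in $[0,1]$. Since $e^x\le1+x+x^2$ on this interval,
$$\log\langle w,e^G\rangle\le\langle w,G\rangle+\langle w,G^2\rangle.\tag{2}$$

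**The gains are optimistic.** A heavy class or an expert has $\mathbb E_tG(a)=\eta s_t(a)/Z$. For a light class, the expectation is at least this large, because $1-o_t(b)\mathbf 1\{y_t\ne a\}\ge\mathbf 1\{y_t=a\}$. As $1/Z\ge1-\eta m$,
$$\mathbb E_tG(a_t^*)\ge\eta s_t(a_t^*)-\eta^2m.\tag{3}$$

**First moment.** Without a probe, $w\le v$ gives $\langle w,G\rangle\le\eta\,r_t(a_t)$. On a probe, either $o_t(a_t)=0$ and all light classes are credited, or $o_t(a_t)=1$ and at most one is. A light class has weight below $\eta$, so
$$\langle w,G\rangle\le\frac{\eta}{v(\star)}\big(\mu(1-o_t(a_t))+\eta\big)\le\eta\big(r_t(a_t)+\widehat\delta_t(a_t)\big)+\frac{\eta^2}{v(\star)}.$$
A probe has probability at most $v(\star)$. Therefore
$$\mathbb E_t\langle w,G\rangle\le\eta\,\mathbb E_t\big[r_t(a_t)+I_t\widehat\delta_t(a_t)\big]+\eta^2.\tag{4}$$

**Second moment.** A heavy class or an expert $a$ contributes to $\mathbb E_t\langle w,G^2\rangle$ at most
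$$w(a)\cdot\frac{v(a)}Z\cdot\frac{\eta^2s_t(a)}{v(a)^2}\le\eta^2s_t(a).$$
The class probabilities sum to $1$, and there are at most $m-1$ experts. The light classes together contribute at most $\mu\,v(\star)\,\eta^2/v(\star)^2\le\eta^2$. Hence
$$\mathbb E_t\langle w,G^2\rangle\le(m+1)\eta^2.\tag{5}$$

Substitute (2)–(5) into the expectation of (1) and divide by $\eta$. The regret of the epoch is at most $L/\eta+(2m+2)\eta T+\mathbb ED_{\rm end}$, and $2m+2\le4m$. ∎

### A.2 Proof of Lemma 5.2

Since $u$ has at most $\kappa$ atoms, $U:=u(\mathcal W)\ge1/2$. Since $\eta\le1/\kappa$, every $b\in\mathcal W$ has $u(b)\ge4\varepsilon$. Put $\xi_t(b)=r_t(b)+o_t(b)=1-\widehat\delta_t(b)\in[0,2]$.

**The forecaster's side.** On a probe that plays $b$, we have $e^{G'(b)}=(u(b)-\varepsilon)/(u(b)-\varepsilon\xi_t(b))$. Thus
$$\log\langle u,e^{G'}\rangle\le u(b)\big(e^{G'(b)}-1\big)=-\varepsilon\widehat\delta_t(b)-\frac{\varepsilon^2\widehat\delta_t(b)\xi_t(b)}{u(b)-\varepsilon\xi_t(b)}\le-\varepsilon\widehat\delta_t(b)+\frac{2\varepsilon^2\xi_t(b)}{u(b)}.\tag{6}$$
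The last step uses $\widehat\delta_t(b)\ge-1$ and $\varepsilon\xi_t(b)\le u(b)/2$.

The values $\xi_t(b)$ sum to $2$ over the classes and to at most $2(m-1)$ over the experts. Consequently,
$$\mathbb E_t\Big[\frac{\xi_t(a_t)}{u(a_t)}\,\Big|\,I_t=1\Big]=\frac1U\sum_{b\in\mathcal W}\mathbb E\,\xi_t(b)\le4m.\tag{7}$$

**The reference sequence's side.** If $b_t^*\notin\mathcal W$, its gain is zero. Otherwise,
$$\mathbb E_t\big[e^{-G'(b_t^*)}\mid I_t=1\big]=1+\frac{u(b_t^*)}{U}\cdot\frac{\varepsilon\,\delta_t(b_t^*)}{u(b_t^*)-\varepsilon}\le1+\tfrac83\varepsilon[\delta_t(b_t^*)]_+.$$
It follows that
$$M_t=\exp\Big(-\sum_{t'\le t:\ I_{t'}=1}\big(G'_{t'}(b_{t'}^*)+3\varepsilon[\delta_{t'}(b_{t'}^*)]_+\big)\Big)$$
is a nonnegative supermartingale starting at $1$. Ville's inequality gives $\mathbb P(\max_t\log M_t\ge x)\le e^{-x}$ for $x\ge0$. Hence $\mathbb E\max_t\log M_t\le1$.

**Combining the two.** Apply (1) to the probes up to each time $t$, use (6), and take the maximum over $t$:
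$$\varepsilon D_{\max}\le L+\max_t\log M_t+\sum_{t:\ I_t=1}\Big(\frac{2\varepsilon^2\xi_t(a_t)}{u_t(a_t)}+3\varepsilon[\delta_t(b_t^*)]_+\Big).$$
The light classes have total weight $\mu\le\min\{1,\eta n\}$, so $\mathbb E_tI_t\le\min\{1,\eta n\}+\eta m$. Taking expectations and using (7),
$$\mathbb ED_{\max}\le\frac{L+1}\varepsilon+8\varepsilon mT+3\big(\min\{1,\eta n\}+\eta m\big)\Lambda.$$
The lemma follows from $\varepsilon=\eta/8$, $L\ge1$ and $\Lambda\le T$. ∎

## B Proof of the upper bound (Theorem 6.1)

In epoch $i$ we have $L/\eta=\Theta_i$ and $\eta mT\le\Theta_0^2/\Theta_i\le\Theta_i$. The stopping rule gives $D_{\rm end}\le100\Theta_i+1\le101\Theta_i$. By Theorem 5.1, an epoch that starts has conditional expected regret at most $106\,\Theta_i$.

Let $\Lambda_n=\min\{\Lambda,\sqrt{nL\Lambda}\}$, and let $i^*$ be the first index with $\Theta_{i^*}\ge\Lambda_n$. For $i\ge i^*$,
$$\min\{1,\eta n\}\Lambda=\min\{\Lambda,\ nL\Lambda/\Theta_i\}\le\Theta_i.$$
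Lemma 5.2 then gives $\mathbb ED_{\max}\le23\,\Theta_i$. By Markov's inequality, such an epoch triggers a restart with conditional probability at most $1/4$. So epoch $i^*+j$ starts with probability at most $4^{-j}$. The total regret is at most
$$106\Big(\sum_{i\le i^*}\Theta_i+\sum_{j\ge1}4^{-j}2^j\Theta_{i^*}\Big)\le318\,\Theta_{i^*}\le318\max\{\Theta_0,2\Lambda_n\}.$$
This proves the theorem. The argument uses $T$ only as an upper bound on the number of rounds. ∎

## C Proofs of the lower bounds

Let $T'=\lfloor T/k\rfloor\ge T/(2k)$. In every instance below, some policy in $\mathcal H_k$ is optimal on every round. The regret is therefore a sum of nonnegative per-round gaps, and disjoint sets of rounds can be treated separately.

### C.1 Proof of Theorem 6.2

**Instances.** Split the classes into $Y_0=\{1,\dots,\lfloor n/2\rfloor\}$ and $Y_1=[n]\setminus Y_0$. Then $|Y_0|\ge n/3$ and $|Y_1|\ge n/2$. The default $b_0$ is class $1$ in case (a), and the expert in cases (b) and (c).

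Form $k$ groups. Each consists of $C$ blocks of $\tau$ consecutive rounds, where $C\tau\le T'$. Each block has its own basis vector as input. Leftover rounds have input $0$. A round is *ordinary* unless it lies in a block *planted* with some $a\in Y_1$.

Labels and answers are generated as follows.

- With probability $\omega$, the label lies in $Y_0$. It equals $1$ in case (a) and is uniform on $Y_0$ in case (c). In case (b), $\omega=0$.
- Otherwise the label lies in $Y_1$. It is uniform on $Y_1$ on an ordinary round, and equals $a$ in a block planted with $a$.
- In case (b), the expert is right with probability $\pi$, independently of the label. In case (c), it is right exactly when the label is in $Y_0$. A wrong expert answers $1$.

Thus $b_0$ always has accuracy $\pi$ and reward $\sigma$. The feedback from an action outside $Y_1$ does not depend on which element of $Y_1$ was drawn.

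On an ordinary round, every action other than $b_0$ has reward at most $3/n\le\sigma/2$. In a planted block, $a$ has reward $1-\omega=\sigma+\delta$, and every other action has reward at most $\sigma$.

**Prior.** Independently for each group, plant nothing with probability $1/2$. Otherwise plant a uniform $a\in Y_1$ in a uniform block $c$ of the group.

**One group.** Fix a group and condition on the choices in the other groups. Suppose first that nothing is planted in it. Let $Q_c$ be the expected number of plays in $Y_1$ during block $c$, and let $Q=\sum_cQ_c$. The regret in the group is at least $\sigma Q/2$.

Couple this run with the run in which $(c,a)$ is planted. Use the same randomness, but replace by $a$ every label in $Y_1$ drawn during block $c$.

Suppose that during block $c$ the unplanted run neither plays $a$ nor correctly guesses a class in $Y_1$. By induction on rounds, the two runs have the same actions and feedback through the end of that block. The planted run then never plays $a$ there, and its gaps sum to at least $\delta\tau$.

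Averaged over $a$, the unplanted run plays $a$ in block $c$ with probability at most $Q_c/|Y_1|$. It correctly guesses a class in $Y_1$ there with probability at most $Q_c/|Y_1|$. After averaging over $c$, the supposition fails with probability at most $4Q/(Cn)$. The expected regret in the group under the prior is therefore at least
$$\frac12\Big(\frac{\sigma Q}2+\delta\tau\Big[1-\frac{4Q}{Cn}\Big]_+\Big)\ge\frac12\min\Big\{\frac{\sigma Cn}8,\ \delta\tau\Big\}.\tag{8}$$
The inequality holds because the left side is affine in $Q$ on $[0,Cn/4]$ and increasing afterwards.

**Parameters.** Take $\tau=\min\{T',\lceil\sqrt{\sigma nT'/\delta}\,\rceil\}$ and $C=\lfloor T'/\tau\rfloor\ge T'/(2\tau)$. Since $\sigma nT'/\delta\ge1$, we have $\tau\le2\sqrt{\sigma nT'/\delta}$. Hence
$$\sigma Cn\ge\tfrac14\sqrt{\sigma\delta nT'},\qquad\delta\tau\ge\min\{\delta T',\sqrt{\sigma\delta nT'}\}.$$
Summing (8) over the groups gives expected regret at least
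$$\frac k{64}\min\{\delta T',\sqrt{\sigma\delta nT'}\}\ge\frac1{128}\min\{\delta T,\sqrt{\sigma\delta nkT}\}.$$
Some instance in the support of the prior has at least this regret. ∎

### C.2 Proof of Proposition 6.3

Let $b_0$ be class $1$. Show each of $e_1,\dots,e_k$ for $T'$ rounds, and repeat $e_k$ on the leftover rounds.

**Part 1.** We use the following result (Auer et al., 2002, Theorem 5.1 and its proof). For $J\ge2$ arms and horizon $T'$, there is $\gamma\in(0,1/4]$ with this property. If one uniformly chosen arm is Bernoulli$(1/2+\gamma)$ and the others are Bernoulli$(1/2)$, then every learner's expected sum of gaps is $\Omega(\min\{T',\sqrt{JT'}\})$.

Let the label be uniform on $\{1,2\}$, so class $1$ has deficit zero. Use $J=m-1$ experts. Independently for each input, one uniformly chosen expert has accuracy $3/4+\gamma/2$, and the others have accuracy $3/4$. Correctness is independent of the label, and a wrong expert names the other element of $\{1,2\}$. Since $1/(1+\beta)\ge2/3$, the chosen expert beats every other action by at least $\gamma/3$.

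Fix one input. A deferral learner yields a bandit learner that simulates all labels and all other inputs itself. When expert $j$ is queried on the fixed input, it pulls arm $j$. It declares the expert right if the arm pays $1$ or an independent fair coin lands heads. When a class is played, it pulls any arm and ignores the result.

On each round, the deferral gap is at least one third of the bandit gap. Summing the cited bound over the $k$ inputs proves the claim.

**Part 2.** Use no experts. Let $\mathcal F$ consist of the policies in $\mathcal H_k$ that play only classes in $[\kappa]$. Independently for each input, draw $a$ uniformly from $\{2,\dots,\kappa\}$. The label is $a$ with probability $2/3$ and $1$ otherwise. The optimal policy lies in $\mathcal F$ and has negative deficit, so $\Lambda=0$.

Until the learner plays $a$ on that input, its feedback does not depend on $a$. With probability at least $1/2$, it therefore misses $a$ on each of the input's first $\min\{T',\lfloor(\kappa-1)/2\rfloor\}$ rounds. Each miss has gap at least $1/3$. Summing over inputs proves the claim. ∎

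## D Proof for the projected linear class (Theorem 6.6)

**The form of the comparator.** Zero-sum scores satisfy $\sum_a[1+h_{t,a}]_+=K_t+\sum_a[-1-h_{t,a}]_+$. So the hinge risk exceeds its minimum $K_t(S_t-s_t(a_t^*))$ by
$$\sum_a\big(s_t(a_t^*)-s_t(a)\big)[1+h_{t,a}]_++\big(S_t-s_t(a_t^*)\big)\sum_a[-1-h_{t,a}]_+.$$
On a regular round this vanishes if and only if
$$1+h_{t,a}=K_t\,\mathbf 1\{a=a_t^*\}\quad\text{for all }a\in\overline{\mathcal Y}_t.\tag{9}$$
Zero gap thus provides a matrix $\widetilde W$ that satisfies (9) on every round.

**Features.** Let $\mathbf 1_t\in\mathbb R^N$ be the indicator of the active actions. For active $a$, define
$$\phi'_{t,a}=\frac n{K_t}\Big(\frac1\rho\Big(e_a-\frac{\mathbf 1_t}{K_t}\Big)\otimes\widetilde x_t,\ \frac1{\sqrt N}\Big).$$
With $\mathbf J$ the all-ones matrix of order $K_t$, their Gram matrix is
$$\Gamma_t=\frac{n^2}{K_t^2}\Big(\frac{\|\widetilde x_t\|^2}{\rho^2}\Big(\mathbf I-\frac{\mathbf J}{K_t}\Big)+\frac{\mathbf J}N\Big)\preceq\mathbf I.$$
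Append to $\phi'_{t,a}$ the $a$-th column of $(\mathbf I-\Gamma_t)^{1/2}$, padded with zeros to length $N$. For each $t$, the resulting vectors $\phi_{t,a}$ are orthonormal in dimension $p=N(d+2)+1$.

Let $\psi=(\rho\,\mathrm{vec}\,\widetilde W,\sqrt N,0)/n$. By (9),
$$\langle\psi,\phi_{t,a}\rangle=\frac{h_{t,a}+1}{K_t}=\mathbf 1\{a=a_t^*\},\qquad\|\psi\|^2\le\frac{B^2\rho^2+N}{n^2}\le\frac{2B^2\rho^2}{n^2}.$$

**Forecaster.** Maintain a symmetric matrix $V$ of order $p$, initially zero. Output $w_t(a)\propto\phi_{t,a}^\top e^V\phi_{t,a}$. On receiving $G_t$, put $\overline G_t(a)=G_t(a)-\log\langle w_t,e^{G_t}\rangle$, and add to $V$ the matrix
$$\Delta=\sum_a\overline G_t(a)\,\phi_{t,a}\phi_{t,a}^\top.$$

By orthonormality, $e^\Delta=\mathbf I+\sum_a(e^{\overline G_t(a)}-1)\phi_{t,a}\phi_{t,a}^\top$. The Golden–Thompson inequality states that $\operatorname{tr}e^{V+\Delta}\le\operatorname{tr}(e^Ve^\Delta)$ for symmetric matrices. Therefore
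$$\operatorname{tr}e^{V+\Delta}\le\operatorname{tr}e^V+\sum_a\big(e^{\overline G_t(a)}-1\big)\phi_{t,a}^\top e^V\phi_{t,a}=\operatorname{tr}e^V,$$
where the equality uses $\langle w_t,e^{\overline G_t}\rangle=1$.

The trace starts at $p$, so the largest eigenvalue of $V$ never exceeds $\log p$. Hence
$$\sum_t\overline G_t(a_t^*)=\psi^\top V\psi\le\|\psi\|^2\log p.$$
This is (1) with the stated cost. Each round takes one eigendecomposition of order $p$ and one of order $K_t$. The regret bound is Theorem 6.1 with $\kappa=n+m$, after dropping $mL$ as in Section 6.1.

**The hard instances.** All instances in Appendix C are regular and have a constant active set, of size $K\le N$. Use the bias column $Ke_{b_0}-\mathbf 1_t$. For each of the at most $k$ inputs whose optimal action is some $a\ne b_0$, use the column $K(e_a-e_{b_0})$. Set the other columns to zero.

This matrix satisfies (9), and its squared norm is at most $K^2+2kK^2\le3kN^2$. When $n_e\le n$, we have $B^2\rho^2/n^2=\Theta(k)$. Proposition 6.3, with $\kappa=n$ in its second part, matches the first two terms. Case (a) of Theorem 6.2 matches the third, since the optimal action there always has deficit at most $\delta$. ∎

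## E Proof for random availability (Theorem 6.8)

**Upper bound.** The bound $O(\sqrt{nLT})$ follows from Theorem 6.1 with a single router, since $\Lambda\le T$. For the other bound, let $\eta=\min\{\alpha,\sqrt{L/T}\}$.

On every round, run the exponential-weights forecaster for the classifiers $x\mapsto h(x,\emptyset)$, $h\in\mathcal H$. Define light and heavy classes from its output $w$ as before. Act as follows, with unspecified gains equal to zero.

- If the expert is absent, play $a\sim w$. If $a$ is heavy, set $G(a)=\eta\,r_t(a)/w(a)$.
- If the expert is present, defer with probability $\eta/\alpha$. This discloses $y_t$. If $y_t$ is light, set $G(y_t)=1$.
- Pass each remaining round to a copy of Algorithm 1 whose only reference policy always defers.

Every class satisfies $\mathbb E_tG(a)\ge\eta(1-\alpha)s_t(a)$. The heavy classes contribute at most $\eta(1-\alpha)\langle w,s_t\rangle+\eta^2$ to $\mathbb E_t\langle w,G+G^2\rangle$. The light classes contribute at most $2\eta^2$, because a deferral of the second kind has probability $\eta$ and credits weight below $\eta$.

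By (1) and (2), for every $h\in\mathcal H$,
$$(1-\alpha)\sum_t\mathbb E\big[s_t(h(x_t,\emptyset))-\langle w_t,s_t\rangle\big]\le L/\eta+3\eta T.$$
The left side is the expected regret on the rounds without the expert. Deferrals of the second kind add at most $\eta T$.

The set of remaining rounds is independent of the labels. Conditional on that set, Theorem 6.1 applies with $m=\kappa=2$ and $\Lambda=0$, and gives $O(\sqrt{LT}+L)$. The total is $O(\sqrt{LT}+L/\alpha)$.

**Lower bound.** Add the perfect expert to case (a) of Appendix C.1, with $\sigma=\delta=1/3$. Let the class contain an optimal policy for each choice of planted blocks and labels. There are at most $(NT+1)^k$ such choices.

A play in $Y_1$ on an ordinary round still has gap at least $\sigma/2$. Cap the block length $\tau$ at $\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$, which can only increase $C$. With probability at least $1/2$, the expert is absent throughout the planted block, and on that event the coupling is unchanged.

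So (8) holds with $[1/2-4Q/(Cn)]_+$ on the left and with its right side halved. Summing over the $k$ groups gives $\Omega(\min\{k/\alpha,\sqrt{nkT},T\})$. ∎
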